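# Robust Regression Beyond Linear Models: Precise Tradeoffs over All Predictors for General Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Dohmatob and Scetbon determined, up to constant factors, the smallest adversarial risk of an accurate linear model when the features are Gaussian and the ground truth is linear. We determine this tradeoff over all measurable predictors and for every polynomial ground truth, for any covariance matrix and attack norm. At excess standard risk $\epsilon^2$, the optimum matches the risk of the ground truth itself against a weaker attacker, whose perturbations must also have Mahalanobis length at most about $2\sqrt{\log(1/\epsilon)}$. The constants depend only on the degree. When the ground truth depends on a bounded number of directions, as in linear regression, the formula is asymptotically exact. The upper bound comes from a repair theorem, valid for arbitrary labels and strongly log-concave features, which neutralizes perturbations of large Mahalanobis length at an exponentially small cost.

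## 1. Introduction

A predictor with small test error can fail badly when an adversary perturbs its input. For regression, Dohmatob and Scetbon (2023), henceforth [DS], quantified the conflict between accuracy and robustness for general attack norms and covariance matrices. Their main result (Theorem 2 there) shows that a regularized version of the ground truth is, up to absolute constants, the most robust linear model of a given accuracy.

That theorem assumes that both the predictor and the ground truth are linear. A tradeoff that it detects may therefore come from the model class rather than from the data. This leads to the following question.

**Question 1.** *Among all predictors with excess standard risk at most $\epsilon^2$, how small can the adversarial risk be? What happens when the ground truth is nonlinear?*

**Summary of Contributions.**

- *Robustness via Repair.* Any predictor that resists perturbations of moderate Mahalanobis length can be slightly modified to resist the whole attack ball, up to an exponentially discounted remainder (Theorem 1). The bounds do not depend on the dimension or the norm.
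- *The Tradeoff over All Predictors.* For polynomial ground truths, we give matching upper and lower bounds at every attack strength and accuracy. They yield a necessary and sufficient condition for a free lunch (Theorem 2(A, C)).
- *Exact Constants.* For ground truths of low rank, including the model of [DS], the bounds agree up to a factor $1+o(1)$ at high accuracy (Theorem 2(B)).
- *Phase-Transitions.* The price of accuracy is at most polylogarithmic in $1/\epsilon$. In particular, the polynomial price found in [DS] is due to the restriction to linear models (Section 5).

**Related works.** The closest work is [DS]. Earlier, Javanmard et al. (2020) computed the Pareto front of linear models for Euclidean attacks on isotropic features, and Xing et al. (2021) found the most robust linear model for Euclidean attacks and general covariance. Dohmatob and Bietti (2022) studied two-layer networks with quadratic targets under Euclidean attacks.

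Bahmani (2024) proved general lower bounds on the sum of the standard and adversarial risks, and evaluated them within a class of polynomial ridge functions. Peng and Yang (2025) and Peng (2026) obtained minimax rates over Hölder classes in fixed dimension. Lange et al. (2026) learn classifiers that are robust to Euclidean attacks on Gaussian data. In comparison, our bounds are two-sided for each individual target, and uniform in the dimension and the norm.

Our proofs use several known ideas. Optimal transport duality for adversarial classification is due to Bhagoji et al. (2019) and Pydi and Jog (2020). Lemma 5 is a duality of the type studied by Ambrosio et al. (2015). Lemma 4 adapts the displacement-convexity proof of Talagrand's transport inequality (McCann, 1997; Otto and Villani, 2000; for general costs, Cordero-Erausquin et al., 2004). Controlling a Gaussian polynomial through its supremum over shifts goes back to Borell and to Arcones and Giné (1993).

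## 2. Problem Formulation

**Notations.** We write $\|v\|_M=\|M^{1/2}v\|_2$ for a positive-definite matrix $M$. The attacker's norm $\|\cdot\|$ is arbitrary, and $\|\cdot\|_\star$ is its dual. The symbol $C_k$ denotes a constant that depends only on $k$ and may change between lines. The relations $\lesssim_k$ and $\asymp_k$ hide such constants.

### 2.1 Data Distribution

Let $(x,y)\in\mathbb R^d\times\mathbb R$ with $\mathbb Ey^2<\infty$, and let $\mu$ be the law of $x$. The ground truth and the noise level are
$$f_0(x)=\mathbb E[y\mid x],\qquad \sigma^2=\mathbb E(y-f_0(x))^2 .$$
The noise need not be Gaussian or independent of $x$. For a positive-definite $\Sigma$, we consider two settings.

- **(S)** $\mu$ has density $e^{-V}$, where $V(x)-\frac12\|x\|_{\Sigma^{-1}}^2$ is convex with values in $(-\infty,\infty]$. The ground truth is arbitrary.
- **(G)** $\mu=N(0,\Sigma)$, and $f_0$ is a nonconstant polynomial of degree at most $k$. Its *rank* is the least $m$ such that $f_0(x)$ depends only on $\Pi x$ for a linear map $\Pi$ onto $\mathbb R^m$.

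Setting (G) is contained in (S). The model of [DS] is in (G), with $k=m=1$.

### 2.2 Predictors and Their Risks

A predictor is any Borel function $f:\mathbb R^d\to\mathbb R$. Its standard risk is $\sigma^2+\|f-f_0\|_{L^2(\mu)}^2$. Its adversarial risk at strength $r>0$ is
$$E(f,r)=\mathbb E\sup_{\|\delta\|\le r}(f(x+\delta)-y)^2 .$$
Suprema of this kind are universally measurable, so the expectation is well defined.

## 3. Analysis of Robustness over All Predictors

### 3.1 The Truncated Attacker

For $t\in[0,\infty]$, let
$$K_t=\{\delta:\ \|\delta\|\le r,\ \|\delta\|_{\Sigma^{-1}}\le t\},$$
and define
$$E(f,r;t)=\mathbb E\sup_{\delta\in K_t}(f(x+\delta)-y)^2,\qquad R(f,r;t)^2=\mathbb E\sup_{\delta\in K_t}(f(x+\delta)-f_0(x))^2 .$$
The original attacker corresponds to $t=\infty$.

**Lemma 1.** $\sigma^2+R(f,r;t)^2\le E(f,r;t)\le(\sigma+R(f,r;t))^2$.

*Proof.* For the lower bound, condition on $x$ and move the supremum outside the conditional expectation. The upper bound is Minkowski's inequality. ∎

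### 3.2 Robustness via Repair

For $s,\tau\ge0$, we measure the sensitivity of $f$ to perturbations outside $K_s$ by
$$q(x)=\sup_{\delta\in K_\infty\setminus K_s}e^{-(\|\delta\|_{\Sigma^{-1}}-\tau)_+^2/64}\,|f(x+\delta)-f(x)|,\qquad W_{s,\tau}(f)=\|q\|_{L^4(\mu)} . \tag{1}$$
An empty supremum is taken to be $0$ here.

**Theorem 1.** *Assume (S). For every predictor $f$ and all $s,\tau\ge0$, there is a predictor $\tilde f$ such that*
$$\|\tilde f-f\|_{L^2(\mu)}\le2e^{-\tau^2/4}\,W_{s,\tau}(f),\qquad \sqrt{E(\tilde f,r)}\le\sqrt{E(f,r;s)}+5W_{s,\tau}(f).$$

For example, if $|f|\le1$, then $W_{s,0}(f)\le2e^{-s^2/64}$. Up to this error, $\tilde f$ does as well against the full attacker as $f$ does against the truncated one. The two attackers can be very different. For $\ell_\infty$ attacks with $\Sigma=I_d$, the full attacker has perturbations of Euclidean length $r\sqrt d$, while $s$ need not grow with $d$.

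## 4. Characterizing the Tradeoff

### 4.1 Preliminaries

For $\epsilon\in(0,\infty]$, call $f$ *$\epsilon$-accurate* if $\|f-f_0\|_{L^2(\mu)}\le\epsilon$. The tolerance used in [DS] is our $\epsilon$ divided by $\|f_0\|_{L^2(\mu)}$. Define
$$E_{opt}(r,\epsilon)=\inf\{E(f,r): f\text{ is }\epsilon\text{-accurate}\},\qquad E_{opt}(r)=E_{opt}(r,\infty).$$
The answer to Question 1 involves the oscillation of the ground truth,
$$\Omega(r,t)^2=\mathbb E\max_{\delta\in K_t}(f_0(x+\delta)-f_0(x))^2,$$
and the explicit truncation level
$$t(r,\epsilon)=\max\Big\{1,\ 2\sqrt{\log_+(\Omega(r,1)/\epsilon)}\Big\}. \tag{2}$$
Neither quantity requires an optimization over predictors.

### 4.2 Main Result

**Theorem 2.** *Assume (G). Let $r>0$, $\epsilon\in(0,\infty]$ and $t=t(r,\epsilon)$. The following hold for every dimension, covariance matrix and attack norm.*

*(A) (**Accuracy vs Robustness**)*
$$E_{opt}(r,\epsilon)\asymp_k E(f_0,r;t)\asymp\sigma^2+\Omega(r,t)^2 .$$

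*(B) (**Exact Constant**) If $f_0$ has rank $m$ and $t\ge2$, then*
$$\Big|\sqrt{E_{opt}(r,\epsilon)}-\sqrt{E(f_0,r;t)}\Big|\le C_k\frac{\sqrt{m\log t}}{t}\,\Omega(r,t).$$
*Hence, for fixed $k$, the ratio $E_{opt}(r,\epsilon)/E(f_0,r;t)$ tends to $1$ as $m\log t/t^2\to0$, uniformly in all other parameters.*

*(C) (**Free Lunch and the Price of Accuracy**) We have $E_{opt}(r)\asymp_k\sigma^2+\Omega(r,1)^2$. Over any family of problems of bounded degree,*
$$E_{opt}(r,\epsilon)\asymp E_{opt}(r)\quad\text{if and only if}\quad\Omega(r,t)\lesssim\sigma+\Omega(r,1).$$
*In all cases, $E_{opt}(r,\epsilon)\lesssim_k t^{2k}E_{opt}(r)$.*

**Remark 1.** The exponent in (C) is optimal. For $d=1$, $\Sigma=1$, $\|\cdot\|=|\cdot|$, $f_0(x)=x^k$, $\sigma=0$ and $r\ge t$, we have $\Omega(r,t)\asymp_kt^k$ and $\Omega(r,1)\asymp_k1$.

**Remark 2.** The dependence on $m$ in (B) cannot be removed. Take $\Sigma=I_d$, $\sigma=0$ and $f_0(x)=(\|x\|_2^2-d)/(2\sqrt d)$. Fix $u>2$, set $\epsilon=e^{-u^2/4}$, and consider Euclidean attacks with $r>u$.

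As $d\to\infty$, both $t$ and $\Omega(r,t)$ tend to $u$, and $f_0(x)$ converges with all moments to $N(0,1/2)$. Truncating $f_0$ at $\pm u/\sqrt2$ has limiting squared error at most $\epsilon^2/2$, and adversarial risk at most $(u+1)^2/2$. For large $u$, this is about half of $E(f_0,r;t)$.

## 5. Some Consequences

### 5.1 Linear Ground Truth

Let $f_0(x)=w_0^\top x$, with independent $N(0,\sigma^2)$ noise. The support function of an intersection is the infimal convolution of the support functions, so
$$\Omega(r,t)=\max_{\delta\in K_t}w_0^\top\delta=\min_w\big\{t\|w-w_0\|_\Sigma+r\|w\|_\star\big\}.$$
For $t=t(r,\epsilon)\ge2$, Theorem 2(B) gives, with an absolute implied constant,
$$E_{opt}(r,\epsilon)=\Big(1+O\big(\tfrac{\sqrt{\log t}}t\big)\Big)\Big(\sigma^2+2\sqrt{2/\pi}\,\sigma\,\Omega(r,t)+\Omega(r,t)^2\Big).$$

To compare with [DS], let $F(r)=\min_w\{\|w-w_0\|_\Sigma^2+r^2\|w\|_\star^2\}$, with minimizer $w_r$. Then
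$$t^2F(r/t)\le\Omega(r,t)^2\le2t^2F(r/t). \tag{3}$$
At $t=1$, this shows that their unconstrained optimum $\sigma^2+F(r)$ is optimal up to constants among all predictors.

Their sufficient condition for a free lunch is $\epsilon\ge\|w_r-w_0\|_\Sigma$. It implies the condition in (C), since for $t>1$ it gives
$$\Omega(r,t)\le t\epsilon+r\|w_r\|_\star\le(te^{-t^2/4}+1)\,\Omega(r,1)\le2\Omega(r,1).$$

### 5.2 Power-Law Spectra

Consider Euclidean attacks of small strength, with $d\to\infty$. Suppose that $\Sigma$ has eigenvalues of order $j^{-\beta}$ with $\beta>1$, and that the squared coordinates of $w_0$ in its eigenbasis have order $j^{-\gamma}$. Put $\theta=(1-\gamma)/\beta$.

It is shown in [DS] that $F(r)$ has order $r^{2(1-\theta)}$, $r^2\log(1/r)$ and $r^2$ in the three regimes below. The middle column is their result for $\epsilon$ below their free lunch threshold. The last column follows from (3) and Theorem 2(A).

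| Regime | Linear models [DS] | All predictors |
|---|---|---|
| $0\le\gamma<1$ | $\sigma^2+\epsilon^2+r^2\epsilon^{-2\theta/(1-\theta)}$ | $\sigma^2+r^{2(1-\theta)}t^{2\theta}$ |
| $\gamma=1$ | $\sigma^2+\epsilon^2+r^2\log(1/\epsilon)$ | $\sigma^2+r^2\log(t/r)$ |
| $\gamma>1$ | $\sigma^2+\epsilon^2+r^2$ | $\sigma^2+r^2$ |

Here $t^2\lesssim\log(1/\epsilon)$. For instance, let $\gamma<1$, $\sigma=0$ and $r=\epsilon^{\theta/(1-\theta)}$. Every $\epsilon$-accurate linear model then has adversarial risk bounded away from zero, while $E_{opt}(r,\epsilon)\asymp\epsilon^{2\theta}\log^\theta(1/\epsilon)\to0$.

### 5.3 A Nonlinear Setting: $\ell_\infty$-Norm Attacks on a Quadratic Target

Let $\Sigma=I_d$ and $f_0(x)=\sum_jj^{-\alpha}x_j^2$ with $\alpha>1/2$. Consider $\ell_\infty$ attacks with $r\le1/2$, and suppose that $n=\lfloor t^2/r^2\rfloor\le d$. Then
$$\Omega(r,t)\asymp_\alpha r\sum_{j\le n}j^{-\alpha}.$$
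For the lower bound, take $\delta_j=r\,\mathrm{sign}(x_j)$ for $j\le n$, and $\delta_j=0$ otherwise. For the upper bound, the increment of $f_0$ is at most $\sum_jj^{-\alpha}|\delta_j|(2|x_j|+1)$ in absolute value. Use $|\delta_j|\le r$ for $j\le n$, and Cauchy–Schwarz for $j>n$.

Theorem 2 therefore gives a phase-transition at $\alpha=1$:
$$E_{opt}(r,\epsilon)\asymp_\alpha\sigma^2+\begin{cases}r^2(t/r)^{4(1-\alpha)},&1/2<\alpha<1,\\ r^2\log^2(t/r),&\alpha=1,\\ r^2,&\alpha>1.\end{cases}$$

## 6. Concluding Remarks

For polynomial ground truths and Gaussian features, the optimal tradeoff is obtained by intersecting the attack ball with a Mahalanobis ball whose radius is set by the required accuracy.

**Possible Extensions.** Our results concern population risks, and the repaired predictor is obtained by convex duality. We do not address how to compute it efficiently or learn it from samples. The exact constant for targets of high rank also remains open. By Remark 2, it requires a different formula.

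## References

- L. Ambrosio, S. Di Marino, G. Savaré (2015). On the duality between $p$-modulus and probability measures. *J. Eur. Math. Soc.* 17.
- L. Ambrosio, N. Gigli, G. Savaré (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.
- M. Arcones, E. Giné (1993). On decoupling, series expansions, and tail behavior of chaos processes. *J. Theoret. Probab.* 6.
- S. Bahmani (2024). A fundamental accuracy–robustness trade-off in regression and classification. arXiv:2411.05853.
- A. Bhagoji, D. Cullina, P. Mittal (2019). Lower bounds on adversarial robustness from optimal transport. *NeurIPS*.
- D. Cordero-Erausquin, W. Gangbo, C. Houdré (2004). Inequalities for generalized entropy and optimal transportation. *Contemp. Math.* 353.
- E. Dohmatob, A. Bietti (2022). On the (non-)robustness of two-layer neural networks in different learning regimes. Preprint.
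- [DS] E. Dohmatob, M. Scetbon (2023). Robust linear regression: phase-transitions and precise tradeoffs for general norms. arXiv:2308.00556. Conference version in *ICML* 2024.
- W. Gangbo, R. McCann (1996). The geometry of optimal transportation. *Acta Math.* 177.
- A. Javanmard, M. Soltanolkotabi, H. Hassani (2020). Precise tradeoffs in adversarial training for linear regression. *COLT*.
- J. Lange, C. Marcussen, A. Vasilyan (2026). Geometrically constrained learning I: agnostically learning adversarially robust classifiers. arXiv:2611.27852.
- R. McCann (1997). A convexity principle for interacting gases. *Adv. Math.* 128.
- E. Nelson (1973). The free Markoff field. *J. Funct. Anal.* 12.
- F. Otto, C. Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173.
- J. Peng (2026). On optimality of adversarial training for shallow ReLU networks in regression. arXiv:2612.32116.
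- J. Peng, Y. Yang (2025). Adversarial learning for nonparametric regression: minimax rate and adaptive estimation. arXiv:2506.01267.
- M. S. Pydi, V. Jog (2020). Adversarial risk via optimal transport and optimal couplings. *ICML*.
- Y. Xing, R. Zhang, G. Cheng (2021). Adversarially robust estimate and risk analysis in linear regression. *AISTATS*.

---

# Appendix

The change of variables $x\mapsto\Sigma^{-1/2}x$ reduces all statements to the case $\Sigma=I_d$. The attack ball becomes a symmetric convex body $K$, and $K_t=\{\delta\in K:|\delta|\le t\}$, where $|\cdot|$ is the Euclidean norm. From now on, $\|\cdot\|_p$ is the $L^p(\mu)$ norm. We abbreviate $\Omega(t)=\Omega(r,t)$ and $R(f)=R(f,r;\infty)$.

## A. Proof of Theorem 2 (Main Result)

This section assumes (G) and uses Theorem 1, which is proved independently in Appendix B. Let
$$\omega_t(x)=\max_{\delta\in K_t}|f_0(x+\delta)-f_0(x)|,\qquad\text{so that }\Omega(t)=\|\omega_t\|_2 .$$

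### A.1 Oscillation of Polynomials

Let $p$ be a polynomial of degree at most $k$ from $\mathbb R$ to a normed space, with norm at most $M$ on $[-1,1]$. Then
$$\|p(\lambda)\|\le(2\lambda)^kM\quad(\lambda\ge1),\qquad\|p(\eta)-p(0)\|\le k^2\eta M\quad(0\le\eta\le1). \tag{4}$$
These are the classical inequalities of Chebyshev and Markov, applied to linear functionals of $p$.

Let $P(x)\in C(K_t)$ be the function $\delta\mapsto f_0(x+\delta)-f_0(x)$. Thus $P$ is a vector-valued polynomial, and $\|P(x)\|_{\sup}=\omega_t(x)$. For $|\alpha|\le1$, define the Ornstein–Uhlenbeck operator
$$\mathcal U_\alpha P(z)=\mathbb E\,P(\alpha z+\sqrt{1-\alpha^2}\,\xi),\qquad\xi\sim N(0,I_d).$$
By the Hermite expansion, $\alpha\mapsto\mathcal U_\alpha P$ is a polynomial of degree at most $k$, equal to $P$ at $\alpha=1$. Applying (4) in $L^p(\mu;C(K_t))$ gives, for $1\le p<\infty$,
$$\|\omega_t\|_p\le4^k\sup_{|\alpha|\le1/2}\big\|\,\|\mathcal U_\alpha P\|_{\sup}\big\|_p . \tag{5}$$

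**Lemma 2.** *Let $t>0$.*

*(a) If $\lambda\ge1$ and $\delta\in\lambda K_t$, then $|f_0(x+\delta)-f_0(x)|\le(2\lambda)^k\omega_t(x)$. In particular, $\omega_{\lambda t}\le(2\lambda)^k\omega_t$.*

*(b) If $\delta,v\in K_t$ and $0\le\eta\le1$, then $|f_0(x+\delta+\eta v)-f_0(x+\delta)|\le C_k\eta\,\omega_t(x)$.*

*(c) $\|\omega_t\|_1\asymp_k\|\omega_t\|_2\asymp_k\|\omega_t\|_4$.*

*Proof.* (a) Apply (4) to $u\mapsto f_0(x+u\delta/\lambda)-f_0(x)$, and note that $K_{\lambda t}\subseteq\lambda K_t$.

(b) For $|u|\le1$, we have $\delta+uv\in2K_t$. By (a), the polynomial $u\mapsto f_0(x+\delta+uv)-f_0(x)$ is bounded by $4^k\omega_t(x)$ on $[-1,1]$. Now apply the second inequality in (4).

(c) Nelson's (1973) hypercontractive inequality states that $\|\mathcal U_\alpha g\|_4\le\|g\|_2$ for scalar $g$ and $|\alpha|\le1/\sqrt3$. Since $\|\mathcal U_\alpha P\|_{\sup}\le\mathcal U_\alpha\omega_t$ pointwise, (5) gives $\|\omega_t\|_4\le4^k\|\omega_t\|_2$. Combine this with Hölder's inequality $\|\omega_t\|_2\le\|\omega_t\|_1^{1/3}\|\omega_t\|_4^{2/3}$. ∎

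### A.2 A Lower Bound for Every Predictor

**Lemma 3.** *For every predictor $f$ and every $t>0$,*
$$\Omega(t)\le C_k\big(R(f)+e^{t^2}\|f-f_0\|_2\big).$$

*Proof.* We let the attacker choose its perturbation from a noisy copy of $x$, which keeps the law of the attacked point under control.

Fix $|\alpha|\le1/2$ and put $\beta=\sqrt{1-\alpha^2}$. Write $x=\alpha z+\beta\xi$, with $z,\xi$ independent standard Gaussian vectors. Let $\delta(z)\in K_t$ be a measurable maximizer of $|\mathcal U_\alpha P(z)|$, and put $h=|f-f_0|$. Jensen's inequality and the triangle inequality give
$$\mathbb E\|\mathcal U_\alpha P(z)\|_{\sup}\le\mathbb E|f_0(x+\delta(z))-f_0(x)|\le R(f)+\mathbb E\,h(x+\delta(z)).$$
Conditionally on $z$, the attack shifts $\xi$ by $\delta(z)/\beta$. Hence $\mathbb E\,h(x+\delta(z))=\mathbb E[h(x)\Lambda]$, where
$$\Lambda=\exp\Big(\frac{\xi^\top\delta(z)}\beta-\frac{|\delta(z)|^2}{2\beta^2}\Big),\qquad\mathbb E\Lambda^2\le e^{t^2/\beta^2}\le e^{2t^2}.$$
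By Cauchy–Schwarz, $\mathbb E[h(x)\Lambda]\le e^{t^2}\|h\|_2$. The claim follows from (5) with $p=1$ and Lemma 2(c). ∎

### A.3 Proof of Parts (A) and (C)

Let $t=t(r,\epsilon)$. By (2),
$$\epsilon\ge e^{-t^2/4}\,\Omega(1),\quad\text{with equality if }t>1. \tag{6}$$

**Lower bound.** Let $f$ be $\epsilon$-accurate. Since $\|f-f_0\|_2\le R(f)$, Lemma 3 at level $1$ gives $\Omega(1)\le C_kR(f)$. If $t>1$, then Lemma 2(a), Lemma 3 at level $t/2$, and (6) give
$$\Omega(t)\le4^k\Omega(t/2)\le C_k\big(R(f)+\Omega(1)\big)\le C_kR(f).$$
In both cases, Lemma 1 yields $E(f,r)\gtrsim_k\sigma^2+\Omega(t)^2$.

**Upper bound.** For $\tau\ge1$ and $\delta\in K$, Lemma 2(a) gives
$$|f_0(x+\delta)-f_0(x)|\le2^k\big(1+(|\delta|-\tau)_+\big)^k\omega_\tau(x).$$
Half of the exponential discount in (1) absorbs the polynomial factor. With Lemma 2(c), we obtain
$$W_{s,\tau}(f_0)\le C_k\,e^{-(s-\tau)_+^2/128}\,\Omega(\tau). \tag{7}$$
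Apply Theorem 1 to $f_0$ with $s=0$ and $\tau=\lambda t$, where $\lambda\ge1$. Since $\Omega(\tau)\le(2\tau)^k\Omega(1)$,
$$\|\tilde f-f_0\|_2\le C_k\tau^ke^{-\tau^2/4}\Omega(1)\le C_ke^{-\lambda^2t^2/8}\Omega(1).$$
As $t\ge1$, (6) shows that this is at most $\epsilon$ for a sufficiently large $\lambda$ depending only on $k$. Moreover, $E(f_0,r;0)=\sigma^2$ and $\Omega(\tau)\le C_k\Omega(t)$. Therefore
$$\sqrt{E_{opt}(r,\epsilon)}\le\sigma+C_k\Omega(t). \tag{8}$$

Together with Lemma 1 for $f_0$, these bounds prove (A). Part (C) follows by comparing (A) at $\epsilon$ and at $\infty$, and using $\Omega(t)\le(2t)^k\Omega(1)$. ∎

### A.4 Proof of Part (B)

Put $\eta=\sqrt{128\,m\log t}\,/\,t$. Since $t\ge2$,
$$\eta t\ge1,\qquad e^{-\eta^2t^2/128}=t^{-m}\le\eta^m . \tag{9}$$
By (8) and Lemma 1, both square roots in (B) lie in $[\sigma,\sigma+C_k\Omega(t)]$. We may therefore assume that $\eta\le\eta_k$, for a small constant $\eta_k\le1/2$ depending only on $k$.

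**Step 1: Upper bound.** Apply Theorem 1 to $f_0$ with $\tau=(1+\eta)t$ and $s=(1+2\eta)t$. By (7), (9) and Lemma 2(a),
$$W_{s,\tau}(f_0)\le C_k\eta\,\Omega(t).$$
We also have $\tau^2/4\ge t^2/4+t/2$. Thus (6) gives
$$\|\tilde f-f_0\|_2\le C_k\eta\,t^ke^{-t/2}\,e^{-t^2/4}\Omega(1)\le C_k\eta\,\epsilon\le\epsilon,$$
provided that $\eta_k$ is small enough.

Every element of $K_s$ has the form $v+2\eta v$ with $v\in K_t$. Lemma 2(b) then yields
$$\sqrt{E(\tilde f,r)}\le\sqrt{E(f_0,r;s)}+C_k\eta\,\Omega(t)\le\sqrt{E(f_0,r;t)}+C_k\eta\,\Omega(t).$$

**Step 2: Reduction to finitely many attacks.** The set $\Pi K_t$ is a symmetric convex body in $\mathbb R^m$. By the volume bound for nets, there are $v_1,\dots,v_N\in K_t$, with $N\le(3/\eta)^m$, such that the sets $\Pi v_i+\eta\,\Pi K_t$ cover $\Pi K_t$.

Put $\delta_i=(1-\eta)v_i$. For each $\delta\in K_t$, there are $i$ and $v\in K_t$ with $\Pi\delta=\Pi(\delta_i+2\eta v)$. For this $i$, Lemma 2(b) gives
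$$|f_0(x+\delta)-f_0(x+\delta_i)|\le C_k\eta\,\omega_t(x). \tag{10}$$

**Step 3: An accurate predictor stays close to $f_0$ under these attacks.** Let $f$ be $\epsilon$-accurate. Put $h=|f-f_0|$ and $B=\{h>\eta\,\Omega(t)\}$. By (6) and Markov's inequality, $\mu(B)\le\eta^{-2}e^{-t^2/2}$.

A Gaussian change of measure, followed by Hölder's inequality with exponents $1/\eta$ and $1/(1-\eta)$, gives
$$\mathbb P(x+\delta_i\in B)\le\mu(B)^\eta\exp\Big(\frac{\eta|\delta_i|^2}{2(1-\eta)}\Big)\le\eta^{-2\eta}e^{-\eta^2t^2/2}\le3\eta^{64m}.$$
Here we used $|\delta_i|\le(1-\eta)t$ and (9). Hence the event $\mathcal B=\{x+\delta_i\in B\text{ for some }i\}$ has probability at most $3(3/\eta)^m\eta^{64m}\le\eta^4$.

**Step 4: Lower bound.** Outside $\mathcal B$, use (10) and $h(x+\delta_i)\le\eta\,\Omega(t)$. On $\mathcal B$, compare with the unperturbed prediction $f(x)$. This gives
$$\sup_{\delta\in K_t}|f_0(x+\delta)-y|\le\sup_{\delta\in K}|f(x+\delta)-y|+\eta\,\Omega(t)+C_k\eta\,\omega_t(x)+\big(h(x)+\omega_t(x)\big)1_{\mathcal B}.$$
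By (6) and (9), $\|h\|_2\le\eta\,\Omega(t)$. By Lemma 2(c),
$$\|\omega_t1_{\mathcal B}\|_2\le\|\omega_t\|_4\,\mathbb P(\mathcal B)^{1/4}\le C_k\eta\,\Omega(t).$$
Taking $L^2$ norms yields $\sqrt{E(f_0,r;t)}\le\sqrt{E(f,r)}+C_k\eta\,\Omega(t)$. With Step 1, this proves the inequality in (B). The statement about the ratio follows because $\Omega(t)^2\le E(f_0,r;t)$. ∎

## B. Proof of Theorem 1

This section assumes (S). A *$K$-plan* is a finite, nonnegative, compactly supported measure $\pi$ on $\{(x,x'):x'-x\in K\}$ whose marginals have densities $\rho_0,\rho_1\in L^2(\mu)$ with respect to $\mu$. The next two lemmas hold for every symmetric convex body $K$.

### B.1 Shortening a Transport Plan

The key step is that a plan can be made short in the Euclidean norm while its displacements remain in $K$.

**Lemma 4.** *Let $\tau\ge0$, and let $\pi$ be a $K$-plan with $\|\rho_0\|_2\le1$ and $\|\rho_1\|_2\le e^{\tau^2/4}$. There is a $K$-plan $\pi'$ with the same marginals such that*
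$$\int e^{(|x'-x|-\tau)_+^2/32}\,d\pi'\le2 . \tag{11}$$

We use the following standard facts (Gangbo and McCann, 1996; Ambrosio et al., 2008, Theorems 6.2.4 and 6.2.7 and Lemma 5.5.3). Let $c\in C^2(\mathbb R^d)$ be nonnegative and strongly convex. Let $\nu_0,\nu_1$ be compactly supported measures of equal mass, with Lebesgue densities $p_0,p_1$. The optimal coupling for the cost $c(x'-x)$ is unique and is induced by a map $T$. On a set of full $\nu_0$-measure:

- $T$ is injective, and exchanging the images of two points cannot lower their total cost;
- $T$ has an approximate differential $DT$, which is diagonalizable with nonnegative eigenvalues;
- $p_0(x)=p_1(T(x))\det DT(x)$.

*Proof of Lemma 4.* Let $\nu_i=\rho_i\mu$. Their common mass is at most $\|\rho_0\|_2\le1$, and we may assume that it is positive.

**Step 1: The optimal coupling satisfies (11), whatever the cost $c$.** We work on a set of full $\nu_0$-measure on which the facts above hold, $V(x)$ and $V(T(x))$ are finite, and $\rho_0(x),\rho_1(T(x))\in(0,\infty)$. For $\theta\in(0,1)$, put
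$$\delta(x)=T(x)-x,\qquad T_\theta(x)=x+\theta\delta(x).$$

The map $T_\theta$ is injective. Indeed, suppose that $T_\theta(x)=T_\theta(\bar x)$. Exchanging the images of $x$ and $\bar x$ under $T$ produces the displacements $\theta\delta(x)+(1-\theta)\delta(\bar x)$ and $(1-\theta)\delta(x)+\theta\delta(\bar x)$. By strict convexity, this lowers the cost unless $\delta(x)=\delta(\bar x)$, in which case $x=\bar x$.

The arithmetic–geometric mean inequality for the eigenvalues of $DT$, and assumption (S), give
$$\det DT_\theta\ge(\det DT)^\theta,\qquad V(T_\theta(x))\le(1-\theta)V(x)+\theta V(T(x))-\tfrac12\theta(1-\theta)|\delta(x)|^2 .$$
The Jacobian equation reads
$$e^{-V(T(x))}\det DT(x)=e^{-V(x)}\,\frac{\rho_0(x)}{\rho_1(T(x))}.$$
Fix $u>\tau$. Put $A=\{x:|\delta(x)|>u\}$ and $Z(x)=\rho_0(x)^{1-\theta}\rho_1(T(x))^\theta$. The area formula for the injective map $T_\theta$ now gives
$$1\ge\mu(T_\theta(A))\ge\int_Ae^{-V(T_\theta(x))}\det DT_\theta(x)\,dx\ge e^{\theta(1-\theta)u^2/2}\int_AZ^{-1}d\nu_0 .$$
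By Hölder's inequality,
$$\int Z\,d\nu_0\le\|\rho_0\|_2^{2(1-\theta)}\|\rho_1\|_2^{2\theta}\le e^{\theta\tau^2/2}.$$
Combining these two bounds by Cauchy–Schwarz yields
$$\nu_0(A)^2\le\exp\Big(\frac{\theta\tau^2}2-\frac{\theta(1-\theta)u^2}2\Big).$$
Choose $\theta=(u^2-\tau^2)/(2u^2)$. The exponent becomes $-(u^2-\tau^2)^2/(8u^2)$, which is at most $-(u-\tau)^2/8$. Thus $\nu_0(|\delta|>u)\le e^{-(u-\tau)^2/16}$. Integrating this tail bound gives
$$\int e^{(|\delta|-\tau)_+^2/32}d\nu_0\le1+\int_1^\infty\lambda^{-2}d\lambda=2 .$$

**Step 2: Choosing costs that enforce the constraint.** Let $h_K$ be the support function of $K$, and define
$$\psi(\delta)=\int_{S^{d-1}}\big(v^\top\delta-h_K(v)\big)_+^3\,dv .$$
This function is nonnegative, convex and $C^2$, and it vanishes exactly on $K$. Let $\pi_n$ be the optimal coupling of $\nu_0$ and $\nu_1$ for the cost $n\psi(\delta)+|\delta|^2$. Comparison with $\pi$ gives
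$$n\int\psi(x'-x)\,d\pi_n\le\int|x'-x|^2d\pi<\infty .$$
All the $\pi_n$ are supported in one compact set, so a subsequence converges weakly to some $\pi'$. This limit has the same marginals, and it satisfies (11) by Step 1. It also satisfies $\int\psi(x'-x)\,d\pi'=0$, so it is a $K$-plan. ∎

### B.2 From Plans to Pointwise Inequalities

**Lemma 5.** *Let $u,v\in L^2(\mu)$ and $a,b>0$. Suppose that every $K$-plan satisfies*
$$\int\big(v(x')-u(x)\big)d\pi\le a\|\rho_0\|_2+b\|\rho_1\|_2 .$$
*Then there are $g,h\ge0$ with $\|g\|_2\le a$ and $\|h\|_2\le b$, and a set $S$ of full $\mu$-measure, such that*
$$v(x')-u(x)\le g(x)+h(x')\qquad\text{whenever }x,x'\in S\text{ and }x'-x\in K.$$

*Proof.* By Lusin's theorem, there are increasing compact sets $S_n$ with $\mu(S_n)\to1$ on which $u$ and $v$ are continuous. The set $\Gamma_n=\{(x,x')\in S_n^2:x'-x\in K\}$ is compact. Let $\mathcal C_n$ be the convex set of pairs $(g,h)$ of nonnegative continuous functions on $S_n$, extended by zero, with $\|g\|_2\le a$ and $\|h\|_2\le b$.

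Let $\pi$ be a probability measure on $\Gamma_n$. By the Riesz representation theorem, the supremum of $\int(g(x)+h(x'))\,d\pi$ over $\mathcal C_n$ equals $a\|\rho_0\|_2+b\|\rho_1\|_2$ if $\pi$ is a $K$-plan, and is infinite otherwise. Hence
$$\sup_\pi\inf_{(g,h)\in\mathcal C_n}\int\big(v(x')-u(x)-g(x)-h(x')\big)d\pi\le0 .$$
The probability measures on $\Gamma_n$ form a weakly compact convex set, and the objective is affine and continuous in each argument. Sion's minimax theorem therefore provides $(g_n,h_n)\in\mathcal C_n$ with
$$v(x')-u(x)\le g_n(x)+h_n(x')+1/n\qquad\text{on }\Gamma_n .$$
By weak compactness and Mazur's lemma, convex combinations of tails of this sequence converge in $L^2$ and almost everywhere to a pair $(g,h)$. Take $S$ to be the set of points of $\bigcup_nS_n$ at which both converge. Since the $\Gamma_n$ increase, the inequality passes to the limit. ∎

### B.3 Construction of the Repaired Predictor

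*Proof of Theorem 1.* Write $W=W_{s,\tau}(f)$. If $W\in\{0,\infty\}$ or $E(f,r;s)=\infty$, then $\tilde f=f$ works. Otherwise, $f$ and its envelopes
$$U(x)=\sup_{\delta\in K_s}f(x+\delta),\qquad L(x)=\inf_{\delta\in K_s}f(x+\delta)$$
belong to $L^2(\mu)$. For $x'-x\in K$, we have
$$\max\{f(x')-U(x),\ L(x)-f(x')\}\le q(x)\,e^{(|x'-x|-\tau)_+^2/64}. \tag{12}$$
Indeed, the left side is nonpositive if $x'-x\in K_s$. Otherwise, (12) follows from $L\le f\le U$ and (1).

**Step 1: Comparing $f$ with its envelopes.** Let $\pi$ be a $K$-plan with $\|\rho_0\|_2\le1$ and $\|\rho_1\|_2\le e^{\tau^2/4}$. The integral of $f(x')-U(x)$ depends only on the marginals, so we may replace $\pi$ by the plan $\pi'$ of Lemma 4. By (12), Cauchy–Schwarz and (11),
$$\int\big(f(x')-U(x)\big)d\pi\le\sqrt2\,\Big(\int q^2\rho_0\,d\mu\Big)^{1/2}\le\sqrt2\,W .$$
By homogeneity, for an arbitrary $K$-plan this integral is at most $\sqrt2\,W(\|\rho_0\|_2+e^{-\tau^2/4}\|\rho_1\|_2)$. The same bound holds for $L(x)-f(x')$.

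Lemma 5 gives, for $x,x'$ in a set of full measure with $x'-x\in K$,
$$L(x)-g_2(x)-h_2(x')\le f(x')\le U(x)+g_1(x)+h_1(x'), \tag{13}$$
where $\|g_i\|_2\le\sqrt2\,W$ and $\|h_i\|_2\le\sqrt2\,e^{-\tau^2/4}W$ for $i=1,2$.

**Step 2: Comparing the two envelopes.** Let $x'-x\in2K$. Applying (12) from both $x$ and $x'$ to their midpoint gives
$$L(x')-U(x)\le\big(q(x)+q(x')\big)e^{|x'-x|^2/64}.$$
Repeat Step 1 with the body $2K$ and with $0$ in place of $\tau$. For $x,x'$ in a set of full measure with $x'-x\in2K$, we obtain
$$L(x')-g_4(x')\le U(x)+g_3(x),\qquad\|g_3\|_2,\|g_4\|_2\le2\sqrt2\,W . \tag{14}$$

**Step 3: The predictor.** Put $g=\max_{i\le4}g_i$ and $h=\max(h_1,h_2)$. Then
$$\|g\|_2\le\sqrt{20}\,W\le5W,\qquad\|h\|_2\le2e^{-\tau^2/4}W .$$
Let $S$ be a set of full measure on which (13) and (14) hold. By Lusin's theorem, we may take $S$ to be a countable union of compact sets, on each of which $U$, $L$ and $g$ are finite and continuous. For $z\in\mathbb R^d$, define
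$$\underline f(z)=\sup_{x\in S\cap(z-K)}(L-g)(x),\qquad\overline f(z)=\inf_{x\in S\cap(z-K)}(U+g)(x),$$
with the values $-\infty$ and $+\infty$ if the index set is empty. These functions are Borel, because each is a countable supremum or infimum of semicontinuous functions.

Any two points of $z-K$ differ by an element of $2K$, so (14) gives $\underline f\le\overline f$. Let $\tilde f(z)$ be the point of $[\underline f(z),\overline f(z)]$ closest to $f(z)$.

For $z\in S$, (13) gives $\underline f(z)-h(z)\le f(z)\le\overline f(z)+h(z)$. Hence $|\tilde f-f|\le h$ almost everywhere, which is the first claim.

For $x\in S$ and every $\delta\in K$, the construction gives
$$L(x)-g(x)\le\tilde f(x+\delta)\le U(x)+g(x).$$
Therefore, almost surely,
$$\sup_{\delta\in K}|\tilde f(x+\delta)-y|\le\sup_{\delta\in K_s}|f(x+\delta)-y|+g(x).$$
Minkowski's inequality gives the second claim. ∎
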